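# Implicit Regularization in Tucker Factorization: Completing Connected, Non-Centered Tensors from a Nearly Linear Number of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that unregularized gradient flow on a Tucker factorization with a full-size core completes $d\times\cdots\times d$ tensors of fixed order $N\ge3$ and fixed multilinear rank from $d\,\mathrm{polylog}\,d$ random entries with bounded noise. The normalized target must be non-spiky, have a mean bounded away from zero, and be *connected*. Connectedness is a property of the core, and holds for almost every core whose first mode has rank at least two. The flow starts from an explicit, data-independent point biased towards constant vectors, and is stopped at a polylogarithmic time. With $m$ entries, its relative error is at most $\sqrt{d/m}$ up to logarithmic factors. The result extends to gradient descent with small steps, and to deep Tucker factorization when the depth matrices start at a large multiple of the identity. In contrast, from a zero core and diagonal factors, order $(d/\log d)^{N/2}$ entries are necessary at every depth.

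## 1 INTRODUCTION

A model with more parameters than data can fit its training set in many ways, and most of these fits predict poorly. The implicit regularization hypothesis is that gradient descent selects a good one. Completion problems test this hypothesis sharply, since the missing entries are either recovered or not.

For matrices, recovery from small initialization is known for sensing (Li et al., 2018; Stöger and Soltanolkotabi, 2021) and for completion (Ma and Fattahi, 2024). Karnik et al. (2024) extended the sensing results to tubal rank. For the CP and hierarchical formats, Razin et al. (2021, 2022) derived differential equations that favor low rank. Hariz et al. (2024) did the same for deep Tucker factorization. They bounded the speed of each core slice by a power of its norm, and proposed this as an explanation for low multilinear rank. Their analysis leaves open whether the flow recovers the target, and from how many entries.

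Existing guarantees for Tucker completion by gradient methods use the true rank, a spectral initialization and explicit control of incoherence. They require about $d^{3/2}$ entries at order three (Xia and Yuan, 2019; Tong et al., 2022). At order $N$, about $d^{N/2}$ entries are believed necessary for efficient algorithms in the worst case (Barak and Moitra, 2016).

We show that, on a large class of targets, implicit regularization needs none of these devices and far fewer entries.

- For connected, non-centered, non-spiky targets, early-stopped gradient flow with a trainable core of $d^N$ entries reaches error $\tilde O(\sqrt{d/m})$ from an explicit data-independent initialization (Theorem 4.3).
- Generic cores with first-mode rank at least two are connected. So are CP tensors with positive factors that are linearly independent in the first mode (Proposition 4.4).
- The guarantee transfers to small-step gradient descent. It also transfers to the model of Hariz et al. (2024) at every depth, in a regime where the depth matrices barely move (Corollary 4.6).
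- If the initial factors are diagonal and the initial core is zero, training needs order $(d/\log d)^{N/2}$ entries, however long it runs (Theorem 4.7).

The closest result on sample size is due to Yu and Xi (2022). They average all but two modes against weight vectors correlated with the factors, and build a nearest-neighbor estimator that is consistent with $d^{1+\epsilon}$ entries. The idea that one such vector per mode removes the $d^{N/2}$ barrier is theirs. Li and Ng (2026) reach nearly linear sample size at order three, given an accurate subspace in one mode. Both use purpose-built estimators. To our knowledge, no earlier work proves a completion guarantee for unregularized training of a full-size Tucker model.

## 2 PRELIMINARIES

All ambient tensors have order $N\ge3$ and side $d\ge3$, and $[\![1,d]\!]=\{1,\dots,d\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j$ for the $j$-th largest singular value. The symbols $\otimes$, $\odot$ and $\times_n$ denote the outer, Kronecker and mode-$n$ products. The mode-$n$ unfolding of $\mathcal T$ is $\mathcal T_{(n)}$, and its columns are the mode-$n$ fibers. An expression such as $\mathcal T\times_{l\ne n}V_l$ applies $V_l$ in every indicated mode. The constant unit vector is $\mathbf e=d^{-1/2}(1,\dots,1)^\top$.

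The target $\mathcal A$ is normalized by $\|\mathcal A\|=1$. Let $U_n$ be the span of its mode-$n$ fibers, $\Pi_n$ the orthogonal projector onto $U_n$, and $R_n=\dim U_n$. Its multilinear rank is $(R_1,\dots,R_N)$. Its *core* is the $R_1\times\cdots\times R_N$ array of its coordinates in orthonormal bases of the $U_n$. The orthogonal projector onto any other subspace $S$ is written $\Pi_S$.

## 3 DEEP TUCKER FACTORIZATION

**Observations.** We see $m$ i.i.d. pairs $(x^s,y_s)$, where $x^s$ is uniform on $[\![1,d]\!]^N$ and

$$\mathbb E[y_s\mid x^s]=\mathcal A_{x^s},\qquad |y_s|\le\mu d^{-N/2}.$$

Thus $\mu$ bounds both the spikiness and the noise, relative to a typical entry. We measure how far $\mathcal A$ is from being centered by

$$\kappa=\|\mathcal A\times_{n\ge2}\mathbf e^\top\|\ \ge\ |\langle\mathcal A,\mathbf e^{\otimes N}\rangle|.$$

The right side is the absolute value of the mean entry divided by the root mean square entry. Every nonnegative target has $\kappa\ge1/\mu$, because $1=\sum_x\mathcal A_x^2\le\mu d^{-N/2}\sum_x\mathcal A_x$.

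**Model.** The parameters are $\theta=(\mathcal G,V_1,\dots,V_N)$, with $\mathcal G\in\mathbb R^{d\times\cdots\times d}$ and $V_n\in\mathbb R^{d\times d}$. The prediction and the loss are

$$\mathcal W=\mathcal G\times_{n\ge1}V_n,\qquad \Phi(\theta)=\frac{d^N}{2m}\sum_{s=1}^m(\mathcal W_{x^s}-y_s)^2 .$$

Gradient flow is $\dot\theta=-\nabla\Phi(\theta)$. The model can represent every tensor.

In the deep model of Hariz et al. (2024), column $r$ of $V_n$ is a product $A_1^{n,r}\cdots A_{k_n}^{n,r}\omega_r^n$, and all its factors are trained. We first treat $k_1=\dots=k_N=0$.

**Initialization.** For a small $\alpha>0$ we require

$$\mathcal G(0)=0,\qquad V_1(0)=I,\qquad \|V_n(0)-\mathbf e\mathbf e^\top\|\le\alpha,\quad \sigma_d(V_n(0))\ge\alpha^2\quad(n\ge2).\tag{1}$$

An example is $V_n(0)=\mathbf e\mathbf e^\top+\alpha^2I$. It uses neither the data nor the rank.

## 4 THEORETICAL ANALYSIS

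We state the results here and prove them in Appendix A.

### 4.1 Dynamics of Gradient Flow and Recovery

The analysis starts from two elementary properties of the flow.

**Lemma 4.1.** *Along gradient flow, for every mode $n$:*

*i. $V_n^\top V_n-\mathcal G_{(n)}\mathcal G_{(n)}^\top$ is constant;*

*ii. $\frac d{dt}\|\mathcal G\|^2\le\mu^2/2$, and if at most $2m/d$ samples have $x_n^s=i$, the squared norm of row $i$ of $V_n$ has derivative at most $\mu^2/d$.*

Part (i) is the known balancedness law (Arora et al., 2018; see Furman et al., 2026, for tensor networks). Its diagonal is the invariant used by Hariz et al. (2024). Part (ii) says that spikes take time to form, so a flow that finishes quickly stays incoherent.

The next definition describes targets on which the flow does finish quickly. For positive semidefinite matrices $P=(P_2,\dots,P_N)$, put $P_1=I$ and

$$\Gamma_n(P)=\mathcal A_{(n)}\Big(\bigodot_{l\ne n}P_l\Big)\mathcal A_{(n)}^\top\qquad(n\ge2).$$

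This map is multilinear and monotone in the $N-2$ matrices $P_l$ with $l\ne1,n$.

**Definition 4.2.** A tuple of subspaces $S_n\subseteq U_n$, $2\le n\le N$, is *closed* if, for every $n\ge2$, the mode-$n$ fibers of $\mathcal A\times_{l\ne1,n}\Pi_{S_l}$ lie in $S_n$. The tensor $\mathcal A$ is *connected* if $(U_2,\dots,U_N)$ is the only closed tuple with $\mathcal A\times_{l\ge2}\Pi_{S_l}\neq0$.

For a quantitative version, take unit vectors $u_n\in U_n$, $n\ge2$, and set

$$\rho(u)=\|\mathcal A\times_{n\ge2}u_n^\top\|,\qquad P_n^{(0)}=u_nu_n^\top,\qquad P_n^{(j+1)}=P_n^{(j)}+\Gamma_n(P^{(j)}).$$

For $\gamma>0$ and an integer $D\ge1$, the tensor is *$(\gamma,D)$-connected* if $P_n^{(D)}\succeq\gamma\rho(u)^D\Pi_n$ for all such $u$ and all $n\ge2$.

In words, once some part of the target is known, the rest can be found one mode at a time. Both notions depend only on the core, and not on $d$. They are related to tensor Krylov subspaces (Savas and Eldén, 2013) and to the staircase property of Abbe et al. (2022).

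**Theorem 4.3.** *There are constants $c=c(N)$ and $C=C(N,D)$ with the following property. Let $\mathcal A$ be $(\gamma,D)$-connected with $\kappa>0$, and suppose that*

$$K\ge\max\{2,R_1,\dots,R_N,\mu,1/\kappa,1/\gamma\},\qquad \ell:=\log(1/\alpha)\ge K^C\log m .$$

*With probability at least $1-d^{-10}$, gradient flow from any initialization (1) satisfies*

$$\|\mathcal W(T)-\mathcal A\|\le T^c\sqrt{d/m}\qquad\text{for all } T \text{ with }\ \ell^3\le T\le(m/d)^{1/(2c)}.\tag{2}$$

*For $n\ge2$, the same bound holds for $\|(I-\Pi_n)V_n(T)\|$ and for $\big(\sum_{j>R_n}\sigma_j(\mathcal G_{(n)}(T))^2\big)^{1/2}$.*

The last statement is a form of structured sparsity. In the higher-order SVD basis of the trained core, all but $R_n$ of the $d$ slices in mode $n\ge2$ are jointly negligible.

The proof has three main steps. Lemma 4.1(ii) keeps the empirical gradient close to the population gradient. Connectedness then shows that, as long as some direction of the target is missing, some single mode is linearly unstable. Finally, the symmetry behind Lemma 4.1(i) prevents the flow from resting near such an instability for longer than $K^{O(1)}\ell$. We never need to identify the saddle points that are visited.

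The choice $V_1(0)=I$ matters in the second step. If all modes start nearly rank one, leaving a rank-one critical point requires two modes to grow together, which is much slower.

### 4.2 Connected Tensors

**Proposition 4.4.**

*i. Every connected tensor is $(\gamma,D)$-connected for some $\gamma>0$ and $D$ depending only on its core.*

*ii. If $R_1\ge2$ and $R_n\le\prod_{l\ne n}R_l$ for all $n$, then almost every core of size $R_1\times\cdots\times R_N$ is connected.*

*iii. Let $\mathcal A=\sum_ja_j\otimes b_j^2\otimes\cdots\otimes b_j^N$, with nonzero terms and linearly independent $a_j$. Join $j$ and $j'$ when $\langle b_j^n,b_{j'}^n\rangle\ne0$ for all $n\ge2$. If this graph is connected, so is $\mathcal A$.*

*iv. A normalized standard Gaussian $R\times\cdots\times R$ core is $(R^{-2N}/16,\,2)$-connected with probability tending to one as $R\to\infty$.*

The inequalities $R_n\le\prod_{l\ne n}R_l$ hold for every multilinear rank. Part (iii) applies when the $b^n_j$ have positive entries. It also covers an orthogonally decomposable tensor after a constant is added to all entries, provided its factors have nonzero means and $\mathbf e\notin U_1$. By part (iv), the sample size in Theorem 4.3 is $d\cdot\mathrm{poly}(R,\mu,1/\kappa,\log d)$ for random cores, so the rank may grow as a small power of $d$.

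**Corollary 4.5.** *Fix a connected core, an upper bound on $\mu$ and a positive lower bound on $\kappa$. Take $\alpha=\exp(-\log^2m)$ and $T=\log^6m$. If $d$ is large enough and $m\ge d\log^{12c}m$, then with probability at least $1-d^{-10}$,*

$$\|\mathcal W(T)-\mathcal A\|\le(\log m)^{6c}\sqrt{d/m}.$$

Neither $\alpha$ nor $T$ depends on the target. When the noise is comparable to the entries, the rate is optimal up to logarithms. Indeed, estimating $a\otimes\mathbf e\otimes\cdots\otimes\mathbf e$ already means estimating $d$ unrelated means from about $m/d$ samples each.

### 4.3 Discrete Steps and Depth

The proof tolerates small errors in the dynamics, which gives two extensions.

**Corollary 4.6.** *Under the assumptions of Theorem 4.3, and on the same event:*

*i. Gradient descent from (1) with step $h\le\alpha^6$ satisfies (2) at iteration $j$, with $T=jh$.*

*ii. Consider the deep model with $k=\max_nk_n\ge1$. Choose $\beta\ge1$ such that $b=\beta^{(k_1+\dots+k_N)/(N+1)}$ satisfies $\beta b\ge\sqrt k\,\alpha^{-3}$. Initialize $\mathcal G=0$ and $A_i^{n,r}=\beta I$, and let $b\,\omega_r^n$ be column $r$ of the matrix $V_n(0)$ in (1). Then gradient flow on all parameters satisfies (2), with $\mathcal W(T/b^2)$ in place of $\mathcal W(T)$.*

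For fixed $N$, $D$ and $K$, part (i) with $\ell=K^C\log m$ and $h=\alpha^6$ needs a number of iterations polynomial in $m$.

### 4.4 The Role of the Constant Direction

The term $\mathbf e\mathbf e^\top$ in the initialization cannot simply be dropped.

**Theorem 4.7.** *There is $c_N>0$ with the following property. Take any depths $k_n\ge0$. Initialize with $\mathcal G=0$, every $A_i^{n,r}$ diagonal, and every $\omega_r^n$ a multiple of the $r$-th basis vector. If $m\le c_N(d/\log d)^{N/2}$, then with probability tending to one as $d\to\infty$, gradient flow and gradient descent with any step sizes satisfy*

$$\|\mathcal W-\mathcal A\|^2\ge1-\mu^2/d\qquad\text{at all times.}$$

For the targets of Corollary 4.5, replacing $\alpha^2I$ by $\mathbf e\mathbf e^\top+\alpha^2I$ therefore lowers the sample size from at least about $d^{N/2}$ to about $d$. The lower bound uses no hardness assumption.

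## 5 DISCUSSION

Furman et al. (2026) point to high-order saddle points as the source of difficulty in training tensor networks. Connectedness is a condition on the target under which such saddles do not delay the flow from (1).

Some condition beyond nonnegativity should be expected. Let the $b_n$ be normalized balanced sign vectors. The tensor proportional to $\mathbf e^{\otimes N}+b_1\otimes\cdots\otimes b_N$ is nonnegative but not connected. Completing it from noisy entries is a planted noisy XOR problem, which is conjectured to be hard well below $d^{N/2}$ samples.

Our results have limits. In Corollary 4.6(ii) the depth matrices barely move, so we show that depth is compatible with recovery, and not that it helps. The balanced small initialization of Hariz et al. (2024) is not covered, and we do not prove sparsity of slices in the trained basis. The guarantee needs early stopping and does not give exact recovery from noiseless data. The exponents $c$ and $C$ are large, and we report no experiments.

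## 6 CONCLUSION

From a fixed initialization and with early stopping, gradient flow on a full-size Tucker factorization recovers connected, non-centered, non-spiky tensors from a nearly optimal number of entries. It needs no penalty, rank constraint or spectral step. Whether small balanced deep factorizations can do the same remains open.

## A Proofs

Let $F(\theta)=\frac12\|\mathcal R\|^2$ be the population loss, where $\mathcal R=\mathcal A-\mathcal W$. With $\mathbb 1_x$ the indicator tensor of entry $x$, define

$$\hat{\mathcal R}=\frac{d^N}m\sum_s(y_s-\mathcal W_{x^s})\mathbb 1_{x^s},\qquad M_n=\bigodot_{l\ne n}V_l,$$

$$H_n=\mathcal G_{(n)}M_n^\top,\qquad B_n=\mathcal R_{(n)}M_n,\qquad \hat B_n=\hat{\mathcal R}_{(n)}M_n .$$

Then $\mathcal W_{(n)}=V_nH_n$, and

$$-\nabla_{V_n}\Phi=\hat B_n\mathcal G_{(n)}^\top,\qquad-(\nabla_{\mathcal G}\Phi)_{(n)}=V_n^\top\hat B_n.\tag{3}$$

The same formulas hold for $F$, with $B_n$ in place of $\hat B_n$.

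### A.1 Proof of Lemma 4.1

By (3), $V_n^\top\dot V_n=\dot{\mathcal G}_{(n)}\mathcal G_{(n)}^\top$. Adding the transpose gives (i).

The entries of $\mathcal W$ with $x_n=i$ are linear in row $i$ of $V_n$, and the other entries do not depend on that row. Hence its squared norm has derivative

$$\frac{2d^N}m\sum_{s:\,x_n^s=i}(y_s-\mathcal W_{x^s})\mathcal W_{x^s}.$$

Each summand is at most $y_s^2/4\le\mu^2d^{-N}/4$. The derivative of $\|\mathcal G\|^2$ is the same expression summed over all $s$. This gives (ii). ∎

### A.2 Proof of Theorem 4.3

All the randomness is handled by one lemma. Its proof uses the light and heavy pairs of Friedman et al. (1989).

**Lemma A.1.** *There is $C_N$ such that, if $m\ge C_Nd\log d$, the following hold with probability at least $1-d^{-10}$.*

*(a) For all $n$ and $i$, at most $2m/d$ samples have $x^s_n=i$.*

*(b) Let $h_s=1$ for all $s$, or $h_s=d^{N/2}y_s/\mu$ for all $s$. For all $n\ge2$, all unit vectors $u,v$ and all $f_l\in[-1,1]^d$, the variables $\xi_s=h_su(x_1^s)v(x_n^s)\prod_{l\ne1,n}f_l(x_l^s)$ satisfy*

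$$\Big|\frac dm\sum_s(\xi_s-\mathbb E\xi_s)\Big|\le\delta:=C_N\log^2d\,\sqrt{d/m}.$$

*Proof.* Part (a) is the Chernoff bound.

For (b) we use Bernstein's inequality. A centered sum of $m$ i.i.d. variables, bounded by $\tau$ and with second moment at most $w$, is $O(\sqrt{mw\lambda}+\tau\lambda)$ with probability at least $1-2\exp(-\lambda)$. The same bound holds in spectral norm for $d\times d$ matrices $X$, with probability at least $1-2d\exp(-\lambda)$, if $w$ bounds $\|\mathbb EXX^\top\|_2$ and $\|\mathbb EX^\top X\|_2$ (Tropp, 2012).

By multilinearity, at the cost of a factor two we may take $f_l\in\{\pm1\}^d$ and take $u,v$ in a $1/4$-net of the sphere. There are $\exp(O_N(d))$ such choices. Put $\tau=\sqrt{m/d^3}$, and split $\xi_s$ according to whether $|u(x_1^s)v(x_n^s)|$ is at most $\tau$ (light) or not (heavy).

The light part is bounded by $\tau$ and has second moment at most $d^{-2}$. A union bound shows that its centered sum is $O_N(\sqrt{m/d})$ for all choices.

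The expected sum of the absolute heavy parts is at most $md^{-2}/\tau=\sqrt{m/d}$. To bound the sum itself, let $X_{ii'}$ count the samples with $(x_1^s,x_n^s)=(i,i')$. Matrix Bernstein gives $\|X-\mathbb EX\|_2=O_N(\sqrt{(m/d)\log d})$ with the required probability.

For integers $0\le j\le\log_2d$, let $u^j$ keep the entries of $|u|$ that lie in $(2^{-j-1},2^{-j}]$, and let $v^j$ keep the entries of $|v|$ that exceed $2^j\tau$. Then $\|u^j\|_1\le2^{j+1}$ and $\|v^j\|_1\le1/(2^j\tau)$. Since $\tau\ge1/d$, every heavy pair is covered by some $j$. The absolute heavy sum is therefore at most

$$\sum_j(u^j)^\top Xv^j\le(1+\log_2d)\Big(\|X-\mathbb EX\|_2+\frac{2m}{d^2\tau}\Big)=O_N\big(\log^2d\,\sqrt{m/d}\big).$$

Multiplying by $d/m$ proves (b). ∎

Fix $T$ in the range (2) and work on the event of Lemma A.1. We prove the theorem for every continuous, piecewise $C^1$ curve on $[0,T]$ that starts from (1) and satisfies

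$$\|\dot\theta+\nabla\Phi(\theta)\|\le\alpha^5\quad\text{until }\|\theta\|\text{ first reaches }m.\tag{4}$$

**Convention on constants.** Exponents in $K^{O(1)}$ depend only on $N$ and $D$, and $C$ is chosen last. Thus $\ell$ and $T$ exceed every quantity $K^{O(1)}\log m$ that appears below. Likewise, $\alpha$ is smaller than every fixed negative power of $m$ that we need. Note that $K,T,d\le m$, and that $m\ge dT^{2c}$ meets the hypothesis of Lemma A.1.

**Step 1: the rows stay small.** Under (4), the derivatives in Lemma 4.1 change by at most $4m\alpha^5$. So each squared row norm increases by at most $T^2/(4d)$, and $\|\mathcal G\|^2\le T^2/4$. For $n\ge2$ the rows of $V_n(0)$ have norm at most $2/\sqrt d$, so the rows of $V_n$ have norm at most $T/\sqrt d$.

It follows that $\|\theta\|^2\le d+(N+1)T^2<m^2$, and (4) holds on all of $[0,T]$. Moreover,

$$\big\|V_n^\top V_n-\mathcal G_{(n)}\mathcal G_{(n)}^\top-V_n(0)^\top V_n(0)\big\|\le\alpha.\tag{5}$$

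In particular, the spectrum of $P=V_1V_1^\top$ lies in $[1-\alpha,T^2]$. For $Z=V_1\mathcal G_{(1)}$, (5) gives

$$ZZ^\top\preceq P\big(P-(1-\alpha)I\big)\preceq T^2\big(P-(1-\alpha)I\big).$$

Since $P_{ii}\le1+T^2/(4d)$, the rows of $Z$ have norm at most $T^2/\sqrt d$.

**Step 2: the empirical gradient is accurate.** We claim that, for some $c_0=c_0(N)$ and $\eta=T^{c_0}\sqrt{d/m}$,

$$\|\hat B_n-B_n\|_2\le\eta\quad(n\ge2),\qquad\|\dot\theta+\nabla F\|\le\eta.\tag{6}$$

As in max-norm arguments (Ghadermarzy et al., 2019), we write $\mathcal W$ as an average of rank-one tensors with small entries. Let $\zeta_2,\dots,\zeta_N$ be auxiliary independent standard Gaussian vectors. Set $g_1=\sqrt d\,Z\bigodot_{l\ge2}\zeta_l$ and $g_l=\sqrt d\,V_l\zeta_l$ for $l\ge2$. Then

$$d^{N/2}\mathcal W_x=\mathbb E_\zeta\prod_lg_l(x_l).$$

By Step 1, each entry of each $g_l$ is a Gaussian polynomial of degree less than $N$ with $L^2$ norm at most $T^2$. Gaussian hypercontractivity states that $\|p\|_{L^q}\le(q-1)^{\deg p/2}\|p\|_{L^2}$ for $q\ge2$. With $q=2N+\log d\le T$, it gives $(\mathbb E\|g_l\|_\infty^q)^{1/q}\le T^{N+2}$. By Hölder's inequality, the product of $\|g_l\|_\infty$ over any set of modes has $L^2$ norm at most $L=T^{N(N+2)}$.

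Let $\mathcal E=\hat{\mathcal R}-\mathcal R$. Contract it with unit vectors $u,v$ in modes $1,n$, and with $d^{-1/2}f_l$ in the other modes, where $f_l\in[-1,1]^d$. By Lemma A.1(b), the part coming from the labels is at most $\mu\delta$. For the part coming from $\mathcal W$, apply the lemma with $h_s=1$ to the entrywise products $ug_1$, $vg_n$ and $f_lg_l$, and average over $\zeta$. This gives at most $L\delta$.

Consequently, for every unit $v$,

$$\|(\hat B_n-B_n)^\top v\|^2=\mathbb E_\zeta\big\|V_1^\top\big(\mathcal E\times_nv^\top\times_{l\ne1,n}d^{-1/2}g_l^\top\big)\big\|^2\le T^2L^2(\mu+L)^2\delta^2.$$

This bounds $\|\hat B_n-B_n\|_2$ for $n\ge2$. By (3),

$$\tfrac12\|\hat B_1-B_1\|\le\|\nabla_{\mathcal G}(\Phi-F)\|\le\|V_2\|\,\|\hat B_2-B_2\|_2,\qquad\|\nabla_{V_n}(\Phi-F)\|\le\|\mathcal G\|\,\|\hat B_n-B_n\|_2.$$

Since $\|V_2\|,\|\mathcal G\|\le T$, claim (6) follows.

Set $c=c_0+3$, so that $m^{-1/2}\le\eta\le T^{-3}$. Expanding the square in (6) gives

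$$\dot F\le\tfrac12\big(\eta^2-\|\dot\theta\|^2-\|\nabla F\|^2\big).\tag{7}$$

Initially $F=1/2$. Hence $F\le1$, $\|\mathcal W\|\le3$ and $\int_0^T\|\dot\theta\|^2\le2$.

**Step 3: bounds that do not grow with $T$.** For $n\ge2$, write $V_n=Y_n+E_n$, where $Y_n=\Pi_nV_n$. Since $(I-\Pi_n)\mathcal R_{(n)}=-E_nH_n$, (6) gives

$$\|\dot E_n+E_nH_nH_n^\top\|\le\eta.\tag{8}$$

So $\|E_n\|$ grows at rate at most $\eta$, and $\|E_n\|\le2$. In particular, $\sum_{j>R_n}\sigma_j(V_n)^2\le4$.

Let $O_n$ project onto the eigenvectors of $V_n^\top V_n$ with eigenvalue at least one. The remaining eigenvalues sum to at most $K+4$. By (5), $\|(I-O_n)\mathcal G_{(n)}\|^2\le K+5$. Also $\|\mathcal W\|\ge\frac12\|\mathcal G\times_{n\ge2}O_n\|$. Therefore

$$\|\mathcal G\|^2\le36+N(K+5),\qquad\|V_n\|_2^2\le\|\mathcal G\|^2+3\quad(n\ge1).$$

The curve thus stays in the convex set where $\|\mathcal G\|^2$ and all $\|V_n\|_2^2$ are at most $39+N(K+5)$. By multilinearity, there is $\Lambda=K^{O(1)}\ge2$ such that, on this set:

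- $\|V_n\|_2$, $\|M_n\|_2$, $\|Z\|$, $\|H_n\|$ and $\|B_n\|$ are at most $\Lambda$;
- $B_n$ and $\nabla_{\mathcal G}F$ are $\Lambda$-Lipschitz in $\theta$, for the Frobenius norm.

**Step 4: the prediction correlates with the target.** Let $\mathcal I=\int_0^1\|\dot\theta\|^2$. On $[0,1]$ the curve stays within $\sqrt{\mathcal I}$ of $\theta(0)$. By (1), $\|\nabla_{\mathcal G}F(\theta(0))\|\ge\kappa-N\Lambda\alpha$. Hence

$$\sqrt{\mathcal I}\ge\kappa-N\Lambda\alpha-\Lambda\sqrt{\mathcal I}-\eta,$$

and so $\sqrt{\mathcal I}\ge\kappa/(4\Lambda)$. By (7), for all $t\ge1$,

$$\langle\mathcal A,\mathcal W\rangle\ge\tfrac12-F\ge\tfrac12(\mathcal I-T\eta^2)\ge\nu:=\frac{\kappa^2}{64\Lambda^2}.\tag{9}$$

**Step 5: the factors enter the true subspaces.** For $n\ge2$, define

$$z_n=\begin{pmatrix}V_n\\ \mathcal G_{(n)}^\top\end{pmatrix},\qquad\mathcal S(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$

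By (3) and (4),

$$\|\dot z_n-\mathcal S(\hat B_n)z_n\|\le\alpha^5.\tag{10}$$

Let $\Pi_0=I-\mathbf e\mathbf e^\top$ and $t_1=\ell/(4\Lambda)$. We have $\|z_n(0)\Pi_0\|\le\alpha$ and $\|\hat B_n\|_2\le2\Lambda$. Grönwall's inequality gives $\|z_n\Pi_0\|\le2\sqrt\alpha$ on $[0,t_1]$.

On $[1,t_1]$, (9) then yields

$$\nu\le\|\mathcal W\|\le\Lambda\|H_n^\top\mathbf e\|+2\Lambda\sqrt\alpha,$$

so $\|H_n^\top\mathbf e\|\ge\nu/(2\Lambda)$. Multiplying (8) by $\mathbf e$ shows that, on this interval,

$$\Big\|\tfrac d{dt}E_n\mathbf e+\|H_n^\top\mathbf e\|^2E_n\mathbf e\Big\|\le\eta+2\Lambda^2\sqrt\alpha\le2\eta.$$

Hence

$$\|E_n(t_1)\mathbf e\|\le2\exp\big(-\nu^2(t_1-1)/(4\Lambda^2)\big)+2\eta t_1\le\eta+2\eta t_1.$$

We also have $\|E_n(t_1)\Pi_0\|\le\eta$, and $\|E_n\|$ grows at rate at most $\eta$ afterwards. Therefore

$$\|E_n(t)\|\le3T\eta\qquad(t_1\le t\le T).\tag{11}$$

**Step 6: without an unstable mode, no direction is missing.** We claim that there is $\sigma\in(0,1]$, with $1/\sigma=K^{O(1)}$, such that for $t\ge1$,

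$$\max_{n\ge2}\|B_n\|_2\le\sigma\quad\Longrightarrow\quad Y_nY_n^\top\succeq\sigma^2\Pi_n\ \text{ for all }n\ge2.\tag{12}$$

Assume the left side, with $\sigma\le1$ to be chosen, and put $Q_n=Y_nY_n^\top+\sigma^2\Pi_n$. For $f\in U_n$ we have $f^\top\mathcal A_{(n)}M_n=f^\top B_n+f^\top Y_nH_nM_n$. Since $V_1V_1^\top\succeq I/2$,

$$\tfrac12f^\top\Gamma_n\big((Y_lY_l^\top)_l\big)f\le\|f^\top\mathcal A_{(n)}M_n\|^2\le2\sigma^2\|f\|^2+2\Lambda^4\|Y_n^\top f\|^2.$$

Replacing each $Y_lY_l^\top$ by $Q_l$ increases $\Gamma_n$ by at most $N(2\Lambda^2)^N\sigma^2\Pi_n$. Thus

$$\Gamma_n(Q)\preceq\Lambda_1Q_n,\qquad\Lambda_1=4\Lambda^4+N(2\Lambda^2)^N.\tag{13}$$

Next, (9) gives $\|\mathcal A\times_{n\ge2}Y_n^\top\|\ge\nu/\Lambda$. Expand this norm in the left singular vectors of the $Y_n$, of which there are at most $K$ per mode. Some tuple $u$ of them, with singular values $s_n$, satisfies

$$\rho(u)\prod_{n\ge2}s_n\ge\frac{\nu}{\Lambda K^N}.$$

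Since $\rho\le1$ and $s_n\le\Lambda$, both $\rho(u)^2$ and every $s_n^2$ are at least $a_0=\nu^2(\Lambda K)^{-2N}$. In particular, $Q_n\succeq a_0P_n^{(0)}$ in the notation of Definition 4.2.

Suppose that $Q_n\succeq a_jP_n^{(j)}$ for all $n\ge2$. By (13), $\Lambda_1Q_n\succeq a_j^{N-2}\Gamma_n(P^{(j)})$. Averaging these two lower bounds on $Q_n$ gives

$$Q_n\succeq a_{j+1}P_n^{(j+1)},\qquad a_{j+1}=a_j^{N-2}/(2\Lambda_1).$$

After $D$ rounds, connectedness gives $Q_n\succeq a_Da_0^{D/2}K^{-1}\Pi_n$. The $a_j$ do not depend on $\sigma$, so the choice $\sigma^2=a_Da_0^{D/2}/(2K)$ proves (12).

**Step 7: instabilities cannot last.** Call a time *unstable* if $\max_{n\ge2}\|B_n\|_2\ge\sigma$. We show that the unstable times have measure at most $T/4$.

Fix $n\ge2$, and let $\Psi$ solve $\dot\Psi=\mathcal S(\hat B_n(t))\Psi$ with $\Psi(0)=I$. For $J=\operatorname{diag}(I,-I)$ we have $\Psi^\top J\Psi=J$, and hence also $\Psi J\Psi^\top=J$. In block form, these identities give

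$$\Psi_{21}^\top\Psi_{21}=\Psi_{11}^\top\Psi_{11}-I,\qquad\Psi_{12}\Psi_{12}^\top=\Psi_{11}\Psi_{11}^\top-I,\qquad\Psi_{22}^\top\Psi_{22}=I+\Psi_{12}^\top\Psi_{12}.$$

Thus $\|\Psi^{-1}\|_2=\|\Psi\|_2\le2\|\Psi_{11}\|_2$.

Suppose that $\|\Psi\|_2\le4\Lambda\alpha^{-2}$ on $[0,t]$. Variation of constants in (10), together with (1), gives

$$\alpha^2\|\Psi_{11}(t)\|_2\le\|\Psi_{11}(t)V_n(0)\|_2\le\Lambda+T(4\Lambda\alpha^{-2})^2\alpha^5<2\Lambda.$$

By continuity, $\|\Psi\|_2<4\Lambda\alpha^{-2}$ on all of $[0,T]$. Consequently,

$$\|\Psi(t')\Psi(t)^{-1}\|_2<\alpha^{-5}\qquad\text{for all }t,t'\in[0,T].\tag{14}$$

Now let $\|B_n(t_0)\|_2\ge\sigma$. Put $\tau=10\ell/\sigma$ and $\Delta=\sigma^3/(10\Lambda^2)$, and assume $t_0+\tau\le T$. Since $\|B_n\|\le\Lambda$, the symmetric matrix $\mathcal S(B_n(t_0))$ has at most $4\Lambda^2/\sigma^2$ eigenvalues in $[\sigma/2,\sigma]$. So some interval $(\lambda-\Delta,\lambda)\subseteq[\sigma/2,\sigma]$ contains none. Split vectors as $w=w_++w_-$, according to the eigenvalues that are at least $\lambda$ and those that are at most $\lambda-\Delta$. The first group is nonempty.

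Suppose that $\|\hat B_n(t)-B_n(t_0)\|_2\le\Delta/5$ on $[t_0,t_0+\tau]$. Solve $\dot w=\mathcal S(\hat B_n)w$ from a nonzero $w(t_0)$ with $w_-(t_0)=0$. While $\|w_-\|\le\|w_+\|$,

$$\tfrac d{dt}\|w_+\|\ge\big(\lambda-\tfrac25\Delta\big)\|w_+\|,\qquad\tfrac d{dt}\|w_-\|\le(\lambda-\Delta)\|w_-\|+\tfrac25\Delta\|w_+\|.$$

When the two norms are equal, the first derivative is strictly larger than the second. So $\|w_-\|\le\|w_+\|$ persists, and $\|w_+\|$ grows by a factor of at least $\exp(\sigma\tau/2)=\alpha^{-5}$. This contradicts (14).

By (6), $B_n$ must therefore move by at least $\Delta/10$ during $[t_0,t_0+\tau]$. Then $\theta$ moves by at least $\Delta/(10\Lambda)$, and Cauchy–Schwarz gives

$$\int_{t_0}^{t_0+\tau}\|\dot\theta\|^2\ge\frac{\Delta^2}{100\Lambda^2\tau}.$$

This last step is the "improve or localize" principle of Jin et al. (2018).

Cover the unstable times greedily by disjoint intervals $[t_0,t_0+\tau)$ with $t_0$ unstable. All but the last lie in $[0,T]$. Since $\int_0^T\|\dot\theta\|^2\le2$, their total length is at most

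$$\tau+\frac{200\Lambda^2\tau^2}{\Delta^2}\le K^{O(1)}\ell^2\le\frac T4.$$

**Step 8: convergence.** The times $t\ge t_1$ that are not unstable have measure at least $T/2$. At each of them, (11) and (12) give

$$2\|\nabla F\|\ge\|\mathcal R\times_{n\ge2}V_n^\top\|\ge\sigma^{N-1}\|\mathcal R\times_{n\ge2}\Pi_n\|-K^{O(1)}T\eta\ge\sigma^{N-1}\|\mathcal R\|-T^2\eta.$$

The last inequality uses $\|\mathcal R-\mathcal R\times_{n\ge2}\Pi_n\|\le\sum_{n\ge2}\|E_nH_n\|$.

By (7), $\dot F\le T^4\eta^2-\frac18\sigma^{2N-2}F$ at these times, and $\dot F\le T^4\eta^2$ at all others. Hence

$$F(\theta(T))\le\tfrac12\exp\big(-\sigma^{2N-2}T/16\big)+T^5\eta^2\le2T^5\eta^2.$$

Thus $\|\mathcal R(T)\|\le T^3\eta=T^c\sqrt{d/m}$, which is (2). The bound on $(I-\Pi_n)V_n$ follows from (11). Finally, (5) gives

$$\sum_{j>R_n}\sigma_j(\mathcal G_{(n)})^2\le\|E_n\|^2+d\alpha\le T^6\eta^2.\qquad∎$$

### A.3 Proof of Proposition 4.4

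**i.** The range of $\Gamma_n(P)$ is the span of the mode-$n$ fibers of $\mathcal A\times_{l\ne1,n}\Pi_{\operatorname{range}P_l}$. The ranges of the $P_n^{(j)}$ therefore increase until they form a closed tuple, which takes at most $D_0=\sum_nR_n$ rounds. If $\rho(u)>0$, this tuple is $(U_2,\dots,U_N)$. Hence $f(u)=\min_n\lambda_{\min}(P_n^{(D_0)}|_{U_n})$ vanishes only where $\rho$ does.

We apply the Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6). If $f,\rho$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq\rho^{-1}(0)$, then $|f|\ge\gamma|\rho|^{D_1}$ for some $\gamma>0$ and some integer $D_1$. Since $\rho\le1$ and $P_n^{(j)}$ increases with $j$, we may take $D=\max(D_0,D_1)$.

**ii.** Almost every core has full multilinear rank. If such a core is not connected, choose a closed tuple that witnesses this and has minimal total dimension. Put $r_n=\dim S_n\ge1$ and $p_n=R_1\prod_{l\ne1,n}r_l$. Replacing $S_n$ by the span of the fibers that it must contain yields another witness. By minimality, $r_n\le p_n$.

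For a fixed tuple, closedness forces mutually orthogonal blocks of the core, of sizes $(R_n-r_n)p_n$, to vanish. The tuples of given dimensions form a manifold of dimension $\sum_{n\ge2}r_n(R_n-r_n)$. So the cores admitting such a tuple have codimension at least

$$\sum_{n\ge2}(R_n-r_n)(p_n-r_n).$$

If this sum vanished, every mode with $r_n<R_n$ would have $r_n=p_n$. Two such modes would give $r_n\ge2r_{n'}\ge4r_n$. Exactly one would give $r_n=\prod_{l\ne n}R_l\ge R_n$. Both are impossible, so the codimension is positive.

**iii.** Contract the first mode with a basis dual to the $a_j$. This shows that $U_n=\operatorname{span}_jb_j^n$. It also shows that a closed tuple contains $b_j^n$ whenever $b_j^l\not\perp S_l$ for all $l\ne1,n$.

If $\mathcal A\times_{l\ge2}\Pi_{S_l}\ne0$, some $j$ has $b_j^l\not\perp S_l$ for all $l\ge2$. Then $b_j^l\in S_l$ for all $l\ge2$, so every neighbor $j'$ of $j$ has $b_{j'}^l\not\perp S_l$ for all $l\ge2$. Propagating through the graph gives $S_l=U_l$.

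**iv.** Let $\mathcal C$ be the Gaussian core before normalization. With probability tending to one, $\|\mathcal C\|\le2R^{N/2}$.

Contracting all modes except $1$ and $n$ with fixed unit vectors gives a standard Gaussian $R\times R$ matrix $X$. Let $\phi(X)$ be its Frobenius distance to the matrices of rank at most $R/2$. Gordon's inequality says that the least singular value of an $R\times p$ standard Gaussian matrix has mean at least $\sqrt R-\sqrt p$. Applying it to $p=\lceil3R/4\rceil$ columns of $X$ gives $\mathbb E\phi\ge R/20$ for large $R$. Since $\phi$ is 1-Lipschitz, Gaussian concentration gives

$$\Pr(\phi\le R/40)\le\exp(-R^2/3200).$$

An $R^{-N}$-net of the contracting vectors has $\exp(O_N(R\log R))$ points. So, with probability tending to one, every contraction has $\phi\ge R/50$. For large $R$, every contraction then has more than $R/2$ singular values that are at least one.

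It follows that $P_n^{(1)}\succeq\|\mathcal C\|^{-2}\Pi_{S_n}$ for some $S_n$ of dimension greater than $R/2$. Fix $n\ge2$, a unit vector $f$, and a mode $n'\notin\{1,n\}$. Let $X$ be the contraction of $\mathcal C$ with $f$ in mode $n$ and with $u_l$ in the modes $l\notin\{1,n,n'\}$. Two subspaces of dimension greater than $R/2$ intersect nontrivially, so

$$f^\top P_n^{(2)}f\ge\|\mathcal C\|^{-4}\|X\Pi_{S_{n'}}\|^2\ge\|\mathcal C\|^{-4}\ge R^{-2N}/16.\qquad∎$$

### A.4 Proofs of Corollaries 4.5 and 4.6

**Corollary 4.5.** By Proposition 4.4(i), $K$ and $D$ can be fixed independently of $d$. For large $d$ we have $\ell=\log^2m\ge K^C\log m$, and $T=\ell^3$ lies in the range (2). ∎

**Corollary 4.6.** It suffices to verify (4). On the ball $\|\theta\|\le m$, the gradient and Hessian of $\Phi$ have norm at most $m^{O_N(1)}$.

For (i), the piecewise linear interpolation of the iterates has error at most $hm^{O_N(1)}\le\alpha^5$.

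For (ii), use the variables $\bar{\mathcal G}=b\mathcal G$, $\bar\omega=b\omega$ and $\bar A=A/\beta$, and the time $b^2t$. By the choice of $b$, the formula for $\mathcal W$ is unchanged. The variables $\bar{\mathcal G}$ and $\bar\omega$ follow gradient flow at unit rate, while $\bar A$ follows it at rate $\epsilon=(\beta b)^{-2}\le\alpha^6/k$.

Let $\theta$ consist of $\bar{\mathcal G}$ and the columns $v=X\bar\omega$, where $X=\bar A_1\cdots\bar A_{k_n}$. It starts from (1). Suppose that, up to some time at most $T$, we have $\|\theta\|\le m$ and every $\|\bar A_i-I\|_2\le1/(4k)$. Then all partial products are within $1/2$ of $I$, so $\|\bar\omega\|\le2m$. Hence

$$\|\dot{\bar A}_i\|+\|\bar A_i-I\|_2\le\epsilon m^{O_N(1)}<\frac1{4k}.$$

The condition on the $\bar A_i$ therefore cannot be the first to fail, and $\|X-I\|_2+\|\dot X\|_2\le k\epsilon m^{O_N(1)}$. Since $\dot v=-XX^\top\nabla_v\Phi+\dot X\bar\omega$, the total error in (4) is at most $k\epsilon m^{O_N(1)}\le\alpha^5$. ∎

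### A.5 Proof of Theorem 4.7

We construct a zero pattern that training preserves. The construction adapts the expansion argument for random parity constraints (Grigoriev, 2001; Schoenebeck, 2008).

**A counting bound.** Let $x^0$ be an additional independent uniform index. For $I\subseteq\{0,\dots,m\}$, let $\partial I$ be the set of pairs $(n,i)$ such that $x_n^s=i$ for an odd number of $s\in I$. Put $L=\lceil\log d\rceil$. If $c_N$ is small enough, then

$$q:=2^Nm\big((N+2)L/d\big)^{N/2}\le\exp(-2).$$

Let $|I|=v\le(N+2)L$. If $|\partial I|\le a$, then at least $(Nv-a)/2$ of the $Nv$ coordinates repeat an earlier coordinate of the same mode. Each repeat has conditional probability at most $v/d$. For large $d$ this gives

$$\Pr(|\partial I|\le a)\le2^{Nv}(v/d)^{(Nv-a)/2}.\tag{15}$$

By a union bound, with probability at least $1-d\sum_{v>L}q^v\ge1-2/d$, no $I\subseteq[\![1,m]\!]$ with $L<|I|\le(N+2)L$ has $|\partial I|\le2$. Assume that this event holds.

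**The zero pattern.** Write $i\sim_nj$ if some $I\subseteq[\![1,m]\!]$ with $|I|\le L$ has $\partial I=\{(n,i)\}\triangle\{(n,j)\}$. The symmetric difference of two witnesses has size at most $2L$. If its boundary has at most two elements, its size is in fact at most $L$. Hence $\sim_n$ is an equivalence relation.

The same argument, applied to $N-1$ witnesses together with $\{s\}\triangle\{s'\}$, shows that

$$x_l^s\sim_lx_l^{s'}\ \text{ for all }l\ne n\quad\Longrightarrow\quad x_n^s\sim_nx_n^{s'}.\tag{16}$$

Let $\Sigma$ be the set of indices that are coordinatewise equivalent to some sample. If $x^0\in\Sigma$, then some $I$ containing $0$, with $2\le|I|\le NL+2$, has $\partial I=\emptyset$. By (15), such an $I$ exists with probability at most

$$\frac1m\sum_{v\ge2}q^v\le\frac qm=o(1/d).$$

By Markov's inequality, $|\Sigma|\le d^{N-1}$ with probability tending to one.

**Invariance.** Consider the linear space of parameters in which:

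- $\mathcal G$ is supported on $\Sigma$;
- each $\omega_r^n$ is supported on the $\sim_n$-class of $r$;
- each $A_i^{n,r}$ is block diagonal with respect to $\sim_n$.

This space contains the initialization. Within it, every $V_n$ is block diagonal. So $\mathcal W$, $\nabla_{\mathcal G}\Phi$ and $\hat{\mathcal R}\times_{l\ne n}V_l^\top$ are supported on $\Sigma$.

By (3), entry $(i,r)$ of $\nabla_{V_n}\Phi$ can be nonzero only if two elements of $\Sigma$ agree outside mode $n$ and have $n$-th coordinates $i$ and $r$. By (16), this forces $i\sim_nr$. The chain rule then shows that the gradients in $\omega_r^n$ and $A_i^{n,r}$ also lie in the space.

Gradient flow and gradient descent therefore never leave this space, and $\mathcal W$ always vanishes outside $\Sigma$. Hence

$$\|\mathcal W-\mathcal A\|^2\ge1-|\Sigma|\,\mu^2d^{-N}\ge1-\mu^2/d.\qquad∎$$
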